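\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{One Short Proof of Two Impossibility Results\\ for the Random Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{MS20} proved two impossibility results for the random assignment of $n\geq 4$ objects to $n$ agents with strict preferences.
The first says that an \emph{ordinally efficient} and \emph{symmetric} mechanism cannot be both \emph{lower invariant} and \emph{upper invariant}.
The second has \emph{swap monotonicity} in place of upper invariance and also assumes \emph{anonymity}, \emph{neutrality}, and \emph{non-bossiness}.
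This note derives both from one short argument, which follows the probability of a single object while three agents make the same change of report in turn.
The argument also strengthens the second result: neutrality and non-bossiness can be dropped, and symmetry can replace anonymity.
\end{abstract}

\section{Model}

There are $n$ \emph{agents}, forming the set $N$, and $n$ \emph{objects}, forming the set $M$.
Each agent $i$ reports a strict order $P_i$ on $M$, and any strict order may be reported.
The list $\bm P=(P_i,P_{-i})$ of all reports is a \emph{profile}.

An \emph{assignment} is a non-negative matrix $x=(x_{i,j})_{i\in N,j\in M}$ whose rows and columns each sum to $1$.
Its row $x_i$ lists the probabilities with which $i$ receives the objects.
We say that $i$ \emph{holds} $j$ if $x_{i,j}>0$.
A \emph{mechanism} $\varphi$ selects an assignment $\varphi(\bm P)$ at every profile $\bm P$.

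\section{Properties of Mechanisms}

All axioms have the same meaning as in \citet{MS20}.

\subsection{Ordinal Efficiency}

\begin{definition}[Ordinal Efficiency]
An assignment $y$ \emph{strictly ordinally dominates} $x$ at $\bm P$ if, for all $i$ and $k$, agent $i$ is at least as likely to receive one of its $k$ best objects under $y$ as under $x$, and strictly more likely for some $i$ and $k$.
A mechanism is \emph{ordinally efficient} if it never selects a strictly ordinally dominated assignment.
\end{definition}

We need only one standard consequence of ordinal efficiency, the absence of two-agent trades:
\begin{quote}
\textbf{(NT)} If two agents rank two objects in opposite ways, then at least one of them does not hold the one of these objects that it likes less.
\end{quote}
Indeed, otherwise they could exchange a small equal amount of the two objects, and the new assignment would strictly ordinally dominate the old one.

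\subsection{Incentive Properties}

A mechanism is \emph{strategyproof} if no agent can ever increase, for any $k$, its probability of receiving one of its $k$ best objects by misreporting.
The next three axioms are weaker.
Each is imposed on every profile $(P_i,P_{-i})$ and every order $P_i'$ obtained from $P_i$ by interchanging two consecutive objects $j\succ j'$.
Write $x_i=\varphi_i(P_i,P_{-i})$ and $x_i'=\varphi_i(P_i',P_{-i})$.

\begin{definition}[Swap Monotonicity]
Either $x_i'=x_i$, or both $x'_{i,j}<x_{i,j}$ and $x'_{i,j'}>x_{i,j'}$.
\end{definition}

\begin{definition}[Upper Invariance]
The vectors $x_i$ and $x_i'$ agree on all objects that $P_i$ ranks above $j$.
\end{definition}

\begin{definition}[Lower Invariance]
The vectors $x_i$ and $x_i'$ agree on all objects that $P_i$ ranks below $j'$.
\end{definition}

\subsection{Fairness and Other Properties}

\begin{definition}[Symmetry]
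A mechanism is \emph{symmetric} if $\varphi_i(\bm P)=\varphi_{i'}(\bm P)$ whenever $P_i=P_{i'}$.
\end{definition}

Three further properties are needed only to quote earlier work.
A mechanism is \emph{anonymous} if two agents who exchange their reports also exchange their rows; this implies symmetry.
It is \emph{neutral} if exchanging two objects in all reports exchanges the corresponding columns.
It is \emph{non-bossy} if a swap that leaves the swapping agent's row unchanged leaves all rows unchanged.

\section{Prior Results}

\citet{BM01} proved that strategyproofness, ordinal efficiency, and symmetry are incompatible for $n\geq4$.
The two results that we reprove each keep only part of strategyproofness.

\begin{theorem*}[Theorem 1 in \citealp{MS20}]
Let $n\geq 4$. An ordinally efficient and symmetric mechanism cannot be both upper invariant and lower invariant.
\end{theorem*}

\begin{theorem*}[Theorem 2 in \citealp{MS20}]
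Let $n\geq 4$. An ordinally efficient, anonymous, neutral, and non-bossy mechanism cannot be both swap monotonic and lower invariant.
\end{theorem*}

The original proof of the first theorem computes eight assignment matrices, the last up to a parameter.
The proof of the second computes six more and reaches a contradiction at a further profile.
\citet{CY20} also obtain the first theorem, phrased in terms of upper-contour strategyproofness.
For $n=4$, it follows as well from the characterization of Random Serial Dictatorship by \citet{BH26}, which rests on an exhaustive case analysis.

Our proof uses none of these results, but it borrows several ideas.
Preference orders that differ only in the position of one object were used by \citet{CC17} to prove the impossibility with full strategyproofness on a restricted domain.
Our three orders follow the ``elevating'' pattern of \citet{LZ19}, with a block of two objects in place of a single object; see also \citet{Liu20}.
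Starting from a unanimous profile and changing one report at a time is customary in this literature, as is the reduction to four agents.
The profile $AABB$ below appears in \citet{MS20}, who also apply swap monotonicity to an object received with probability zero.
Our contribution is a path of profiles along which one probability stays constant, so that no assignment matrix has to be worked out.

\section{One Proof of Both Impossibility Results}

\subsection{An Impossibility Result with Either Axiom}

\begin{theorem}\label{thm:main}
Let $n\geq 4$. An ordinally efficient, symmetric, and lower invariant mechanism is neither upper invariant nor swap monotonic.
\end{theorem}

\begin{proof}
Suppose that such a mechanism $\varphi$ is upper invariant or swap monotonic.
First let $N=\{1,2,3,4\}$ and $M=\{a,b,c,d\}$, and define
\[
A:\ a\succ b\succ c\succ d,\qquad
B:\ a\succ b\succ d\succ c,\qquad
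C:\ d\succ a\succ b\succ c.
\]
We write a profile as a word whose $i$th letter is the report of agent $i$.
Agents 1, 2, and 3 in turn change from $C$ to $B$ to $A$:
\begin{equation}\label{eq:path}
CCCC\to BCCC\to ACCC\to ABCC\to AACC\to AABC\to AAAC.
\end{equation}

\begin{description}
\item[$I$:] \emph{We may assume that agent 4 does not hold $c$ at $AABC$.}

At $AABB$, (NT) says that agent 1 does not hold $d$ or agent 4 does not hold $c$.
Exchanging the names of $c$ and $d$ and numbering the agents in reverse maps $AABB$ to itself and interchanges these two cases.
The renamed mechanism satisfies the same axioms, so we may assume the second case.
Agent 4 gets from $B$ to $C$ by two swaps above $c$.
By lower invariance, it does not hold $c$ at $AABC$ either.

\item[$II$:] \emph{At every profile in \eqref{eq:path}, only agents who report $C$ hold $d$.}

Suppose that another agent $i$ holds $d$.
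Since $C$ ranks $d$ first, (NT) implies that the agents who report $C$ hold nothing that $i$ ranks above $d$.
If $i$ reports $A$, then agent 4 holds only $d$.
If $i$ reports $B$, then the agents who report $C$ can hold only $c$ and $d$.
At $BCCC$ and $ABCC$, agents 3 and 4 then use up both objects, and at $AABC$, agent 4 holds only $d$ by Step $I$.
In each case, none of $d$ is left for $i$.

\item[$III$:] \emph{At every arrow in \eqref{eq:path}, the agent who changes its report keeps its probability for $c$.}

The change from $C$ to $B$ consists of two swaps above $c$, so lower invariance applies.
In the change from $B$ to $A$, the agent's probability for $d$ stays at $0$ by Step $II$.
Under swap monotonicity, its whole row is therefore unchanged.
Under upper invariance, its probabilities for $a$ and $b$ are unchanged as well, and hence so is the remaining one for $c$.

\item[$IV$:] \emph{The contradiction.}

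At $CCCC$, symmetry gives each agent $1/4$ of $c$.
At each of $ACCC$, $AACC$, and $AAAC$, only two different orders are reported, so by symmetry, if one agent has $1/4$ of $c$, then all do.
By Step $III$, agent 1 carries its $1/4$ from $CCCC$ to $ACCC$, then agent 2 carries its $1/4$ to $AACC$, and then agent 3 carries its $1/4$ to $AAAC$.
Thus agent 4 has $1/4$ of $c$ at $AAAC$.
By Step $II$, it also has all of $d$ there, which is impossible.
\end{description}

For $n>4$, let agents $1,\dots,4$ rank $a,b,c,d$ in any way, followed by the additional objects in a fixed order.
Fix reports for the additional agents that rank all additional objects above $a,b,c,d$.
If one of the agents $1,\dots,4$ held an additional object, then these four agents would not use up $a,b,c,d$.
Some additional agent would then hold one of $a,b,c,d$, contrary to (NT).
Hence $\varphi$ restricts to a mechanism for four agents and four objects.
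The restriction inherits the axioms, because equal reports, swaps, and dominating assignments in the small problem extend to the large one.
This contradicts the case $n=4$.
\end{proof}

\subsection{Consequences}

The statement about upper invariance in Theorem~\ref{thm:main} is exactly the first theorem of \citet{MS20}.
Since anonymity implies symmetry, the statement about swap monotonicity contains their second theorem.
Note that the renaming in Step $I$ requires neither anonymity nor neutrality: it replaces $\varphi$ once by a possibly different mechanism and does not assume that the two coincide.

No hypothesis of Theorem~\ref{thm:main} can be omitted.
The Probabilistic Serial mechanism is ordinally efficient, symmetric, upper invariant, and swap monotonic \citep{BM01,MS21}.
A serial dictatorship is ordinally efficient and satisfies all three incentive axioms.
Random Serial Dictatorship is symmetric and satisfies all three incentive axioms, and for $n\leq 3$ it is also ordinally efficient \citep{BM01}.

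\end{document}
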